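# NONEMPTINESS OF kγ-SUBDIFFERENTIALS OF CONTINUOUS γ-CONVEX FUNCTIONS: A LOGARITHMIC THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous γ-convex function defined on all of a real normed space $X$. We prove that at each point the $k\gamma$-subdifferential of $f$ is nonempty for all sufficiently large integers $k$. If $\dim X=n$, the least $k$ that serves for all such functions and all points lies between $\frac1{30}\log n$ and $C\log(n+1)$, whatever the norm, where $C$ is an absolute constant. If $X$ is infinite dimensional, no single $k$ serves. The upper bound comes from a Jensen inequality on spheres, in which the admissible radius depends only on γ and on the entropy of the weights. The lower bound answers a question of N. N. Hai.

*Mathematics Subject Classification.* 26B25, 46B07, 49J52, 52A01.

*Key words and phrases.* Rough convexity, γ-convexity, γ-subdifferential, Jensen inequality, entropy.

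## 1. Introduction

A continuous convex function on a normed space has a subgradient at every point. Much of convex optimization rests on this fact, and for any generalized convexity one wants to know what remains of it.

H. X. Phu [9, 10] introduced γ-convexity and the γ-subdifferential $\partial_\gamma f$ as tools for global optimization. A γ-convex function is subject to a convexity condition only at the fixed distance γ, and it may oscillate at smaller scales. On the real line its γ-subdifferential is never empty.

In higher dimensions the problem was taken up by N. N. Hai [4]. He showed that nonlinear additive functions on pre-Hilbert spaces of dimension at least two have empty γ-subdifferentials, and he gave sufficient conditions for nonemptiness in the narrower class of symmetrically γ-convex functions [5]. He asked whether a continuous γ-convex function on the whole space can have an empty γ-subdifferential at some point.

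In this paper we show that it can, and we determine, up to absolute constants, how much the radius must be enlarged to restore nonemptiness. A γ-convex function is $k\gamma$-convex for each positive integer $k$, and the sets $\partial_{k\gamma}f(x)$ increase with $k$. We prove that, for every continuous γ-convex $f:X\to\mathbb R$ and every $x$, one of these sets is nonempty (Theorem 5.1). Let $k(X)$ be the least integer that works for all such $f$ and $x$. Then
$$\tfrac1{30}\log n<k(X)\le C\log (n+1)$$
for every $n$-dimensional normed space, while $k(X)=\infty$ for every infinite dimensional one (Theorem 5.2).

Logarithms of the dimension also occur in the Hyers–Ulam theory of approximately convex functions [1, 2, 6]. There they measure an additive error, and our dyadic argument in Section 4 has its counterpart in that theory. Here no error is allowed: the subgradient inequality must hold exactly on a whole sphere, however nearly affine the function is.

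Section 2 contains preliminaries and two gradient estimates. In Section 3 we prove an exact monotonicity inequality for gradients averaged along two rays. From it we derive, in Section 4, Jensen's inequality on spheres whose radius is a large enough multiple of γ. The consequences for subdifferentials, and the example giving the lower bound, are in Section 5.

## 2. Definitions and some properties

Throughout, $X\neq\{0\}$ is a real normed space with unit sphere $S$, and $\mathbb N=\{1,2,\dots\}$. Euclidean norms are denoted by $|\cdot|$.

**Definition 2.1.** A function $f:X\to\mathbb R$ is *γ-convex* if, for all $x\in X$ and $s\in S$,
$$t\mapsto f(x+(t+\gamma)s)-f(x+ts)\quad\text{is nondecreasing.}\tag{2.1}$$

This restates [4, Definition 2.2(i)]. We use the same definition when $\|\cdot\|$ is only a seminorm. The property is preserved by adding affine functions and by averaging translates.

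Summing (2.1) shows that $f$ is $k\gamma$-convex for $k\in\mathbb N$. Thus, by [4, Proposition 2.5],
$$\partial_{k\gamma}f(x)=\Big\{\xi\in X^*:\ \xi s\le \frac{f(x+k\gamma s)-f(x)}{k\gamma}\ \text{ for all } s\in S\Big\}.\tag{2.2}$$
The quotient in (2.2) is nondecreasing in $k$.

For $\|h\|>0$ put
$$A_hf(x)=\frac1\gamma\int_0^\gamma f\Big(x+\theta\frac h{\|h\|}\Big)d\theta,\qquad D_hf(x)=\frac{\|h\|}{\gamma}\Big[f\Big(x+\gamma\frac h{\|h\|}\Big)-f(x)\Big].$$
Let $f$ be continuous and γ-convex. Then $D_hf=\partial_hA_hf$ is nondecreasing in the direction $h$. So $A_hf$ is γ-convex, and it is convex on each line parallel to $h$. If $\|h\|\in\gamma\mathbb N$, then (2.1) gives
$$f(x)-f(x-h)\le D_hf(x)\le f(x+h)-f(x)\tag{2.3}$$
and, when $f$ is of class $C^1$,
$$f'(x)h\le f'(x+h)h.\tag{2.4}$$

**Definition 2.2.** A *balanced measure* is a finitely supported probability measure $\mu$ on $S$ with barycenter $0$. We write $E_\mu$ for integration against $\mu$, and $H(\mu)=E_\mu\log(1/\mu(\{u\}))$ for its entropy.

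**Proposition 2.1.** *Let $\theta:S\to\mathbb R$ be continuous. There is $\xi\in X^*$ with $\xi\le\theta$ on $S$ if and only if $E_\mu\theta\ge0$ for all balanced $\mu$. If $\dim X=n$, it suffices to consider measures with at most $n+1$ atoms.*

*Proof.* Necessity is clear. For sufficiency, let $\Theta(h)$ be the infimum of $\sum c_i\theta(s_i)$ over all finite representations $h=\sum c_is_i$ with $c_i\ge0$ and $s_i\in S$. The hypothesis gives $\Theta(0)=0$ and $\Theta(h)\ge-\|h\|\theta(-h/\|h\|)$ for $h\ne0$. So $\Theta$ is finite and sublinear, and by the Hahn–Banach theorem it has a linear minorant $\xi$. Since $\xi h\le\|h\|\theta(h/\|h\|)$, the functional $\xi$ is bounded above on a nonempty open set, hence continuous.

If $\dim X=n$, the balanced measures on a given finite set form a polytope whose vertices have at most $n+1$ atoms. □

Boundedness of γ-convex functions was studied in [11]. We need the following fact of this kind.

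**Proposition 2.2.** *A continuous γ-convex function $f:X\to\mathbb R$ is bounded below on bounded sets.*

*Proof.* Fix $r\in\gamma\mathbb N$ and $e\in S$. By compactness there are $\rho\in(0,r/2]$ and $B$ such that $|f|\le B$ within distance $\rho$ of the segment $[-4re,4re]$.

Let $y=z+\beta e$ with $\|z\|\le r$ and $|\beta|\le r$. Choose $b=\beta'e$ with $\|b-y\|=2r$ and $\beta(\beta'-\beta)\le0$. Then $|\beta'-\beta|\le3r$. With $s=(b-y)/2r$, the $2r$-convexity of $f$ gives
$$f(y+\rho s)-f(y)\le f(b+\rho s)-f(b)\le2B.$$
Moreover $y+\rho s=(1-\rho/2r)z+\beta''e$ with $|\beta''|\le r$, so the step can be repeated. After a number $N$ of steps depending only on $r$ and $\rho$, we reach the set where $|f|\le B$. Hence $f(y)\ge-(2N+1)B$. □

We next give two gradient estimates in the plane.

**Lemma 2.1.** *Let $M\ge1$, and let $\|\cdot\|\le M|\cdot|$ be a seminorm on $\mathbb R^2$. Suppose that $F\in C^1(\mathbb R^2)$ is γ-convex, and convex on all lines parallel to a vector $e$ with $|e|=1$ and $\|e\|\ge1/M$. If $r\ge16M\gamma$ and $\omega$ is the oscillation of $F$ on the disc $|x-y|\le r$, then $|F'(y)|\le C_M\,\omega/r$.*

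*Proof.* Convexity gives $|\partial_eF|\le2\omega/r$ on the concentric disc of radius $r/2$. Choose $\rho\in\gamma\mathbb N\cap[r/16M,r/8M]$, and let $n\perp e$ with $|n|=1$.

For $|t|\le\rho/2M$ let $h(t)=\alpha(t)e+tn$, where $\alpha(t)>0$ is determined by $\|h(t)\|=\rho$. The function $\alpha$ is concave and $0<\alpha\le3M\rho/2$. Hence $|h(t)|\le r/4$, and on $[\rho/8M,\rho/4M]$ both $\alpha(t)/t$ and $|\alpha'(t)|$ are bounded in terms of $M$. For almost all $t$ in this interval, (2.4) yields
$$\partial_nF(y)\le\partial_nF(y+h(t))+C_M\frac\omega r\le\frac d{dt}F(y+h(t))+C'_M\frac\omega r.$$
Average over $t$, and then replace $n$ by $-n$. □

**Lemma 2.2.** *Let $f$ be a γ-convex $C^1$ function on a normed plane. If $|D_sf(x)|\le B$ for all $s\in S$ and $\|x-y\|\le10\gamma$, then $\|f'(y)\|\le CB$ with an absolute constant $C$.*

*Proof.* We may assume $\gamma=1$ and $y=0$. By John's theorem [7] there are a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt2\|\cdot\|$ and contact points $u_1,u_2$ with $|u_i|=\|u_i\|=1$ and $|\langle u_1,u_2\rangle|\le1/\sqrt2$. Near $u_i$ the sphere $S$ is parametrized by
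$$s_i(t)=\alpha_i(t)u_i+tu_i^\perp,$$
where $\alpha_i$ is concave and $1-t^2\le\alpha_i\le1$.

Put $\eta=1/100$. Then $|\alpha_i'|\le4\eta$ on $[-\eta,\eta]$. The four maps $(t_1,t_2)\mapsto\pm s_1(t_1)\pm s_2(t_2)$ are therefore small Lipschitz perturbations of invertible affine maps on $[-\eta,\eta]^2$. In particular they are bi-Lipschitz with absolute constants.

By (2.4), $|f'(x)s|\le\|f'(x+s)\|+\|f'(x-s)\|$ for $s\in S$. Also $\|\ell\|\le C\int_{-\eta}^\eta|\ell s_i(t)|\,dt$ for each linear $\ell$. Using these facts once for each arc, we get
$$\|f'(0)\|\le C\sum_{\pm,\pm}\iint\|f'(\pm s_1(t_1)\pm s_2(t_2))\|\,dt_1dt_2\le C\int_{\|x\|\le2}\|f'(x)\|\,dx.\tag{2.5}$$

It remains to bound the last integral. Write $\Delta_hf=f(\cdot+h)-f$. For $s\in S$ we have $\partial_s\Delta_sf\ge0$, and $|\Delta_sf|\le B$ on the ball of radius $10$. So the $L^1$ norm of $\partial_s\Delta_sf$ on that ball is at most $CB$. Consequently, if the angle between the lines through $s,s'\in S$ is bounded below, the whole gradient of $\Delta_s\Delta_{s'}f$ has $L^1$ norm at most $CB$ on the ball of radius $9$.

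Let $V$ and $V'$ be the images of $[\eta/2,\eta]^2$ and $[-\eta,-\eta/2]^2$ under $s_1(t_1)+s_2(t_2)$. For $h\in V$ and $h'\in V'$, the function $\Delta_h\Delta_{h'}f$ is a sum of four translates of such functions $\Delta_s\Delta_{s'}f$. Thus its gradient has $L^1$ norm at most $CB$ on the ball of radius $2$.

Both $V$ and $V'$ contain discs of an absolute radius. Average the identity
$$f=\Delta_h\Delta_{h'}f+f(\cdot+h)+f(\cdot+h')-f(\cdot+h+h')$$
against standard smooth probability densities on these discs. On the ball of radius $2$, the last three averages have gradients bounded by $C$ times the oscillation of $f$ on the ball of radius $6$. This oscillation is at most $CB$, because every vector of norm at most $2$ is a sum of two unit vectors. Hence the right side of (2.5) is at most $CB$. □

## 3. A monotonicity inequality for two rays

In this section $\dim X<\infty$ and $f\in C^1(X)$ is γ-convex. For $a,b\ne0$ put
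$$q(a)=\frac23\int_1^2t\,D_af(ta)\,dt,\qquad \xi(a)=\int_1^2(A_af)'(ta)\,dt\in X^*,$$
$$d(a,b)=q(a)+q(b)-\xi(a)b-\xi(b)a.$$
Equivalently,
$$d(a,b)=\frac23\int_1^2\!\!\int_1^2\big[(A_af)'(ta)-(A_bf)'(t'b)\big](ta-t'b)\,dt\,dt'.$$
The number $d(a,b)$ does not change when a linear function is added to $f$. We shall show that for small γ it is nonnegative, and that it controls the deviation of $f$ from a linear function between the two rays. Let
$$P=\{x\in\mathbb R^2:\ x_1,x_2>0,\ 1<x_1+x_2<2\}.$$

**Proposition 3.1.** *For each $M\ge1$ and each compact $K\subset P$ there are $\gamma_0,C>0$, depending only on $M$ and $K$, with the following property. Suppose $\gamma\le\gamma_0$ and $\|a\|,\|b\|\in[1/M,M]$. Define $T:\mathbb R^2\to X$ by $Tx=x_1a+x_2b$. Then there is a linear functional $\zeta$ on $\mathbb R^2$ such that*
$$\int_1^2\big(|(A_af)'(ta)T-\zeta|+|(A_bf)'(tb)T-\zeta|\big)dt+\sup_{y,h}|D_{Th}f(Ty)-\zeta h|\le C\,d(a,b),\tag{3.1}$$
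*where the supremum is over $y\in K$ and over $h$ with $|h|=1$ and $\|Th\|\ge1/M$. In particular $d(a,b)\ge0$.*

The vectors $a$ and $b$ need not be linearly independent.

*Proof.* Replacing $f$ by $f\circ T$, we work on $\mathbb R^2$ with the seminorm $\|T\cdot\|\le2M|\cdot|$, and with $a=e_1$, $b=e_2$. Put
$$I=[e_1,2e_1],\qquad J=[e_2,2e_2],\qquad \beta=8M^2,\qquad r_0=1/(4\beta).$$
Enlarge $K$ so that it is convex and its interior contains the segments $[\frac54,\frac74]e_1+r_0e_2$ and $r_0e_1+[\frac54,\frac74]e_2$.

Denote the left side of (3.1) by $N(f-\zeta)$. Its minimum over $\zeta$ is attained, and if this minimum is $0$ then $d=0$. So, if the assertion fails, there are $\gamma_j\to0$, seminorms $\|\cdot\|_j$ and $\gamma_j$-convex $C^1$ functions $f_j$ with
$$N_j(f_j)=\min_\zeta N_j(f_j-\zeta)=1,\qquad d_j\le1/j.\tag{3.2}$$

We may assume that the seminorms converge. Call a vector *admissible* if the limit seminorm is positive on it. The vectors $e_1,e_2$ are admissible, and the inadmissible vectors lie on one line. By an *averaged sequence* we mean a sequence $F_j=A_{h_j}f_j$ with $|h_j|=1$ and $\|h_j\|_j\ge1/M$. Examples are $F_j^1=A_{e_1}f_j$ and $F_j^2=A_{e_2}f_j$.

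*Step 1: bounds in $K$.* Let $(F_j)$ be an averaged sequence. By (3.2), $|\partial_{h_j}F_j|\le1$ on $K$. Also, on compact subsets of $\operatorname{int}K$ and for large $j$, a step $\gamma_je_i/\|e_i\|_j$ changes $F_j$ by at most its Euclidean length. One of $e_1,e_2$ makes an angle of at least $\pi/4$ with the line through $h_j$. Hence the $F_j$ have uniformly bounded oscillation on small discs in $\operatorname{int}K$. By Lemma 2.1 they are locally equi-Lipschitz there.

The operators $A_h$ commute, and they average over segments whose lengths tend to $0$. So the difference of two averaged sequences tends to $0$ wherever both are locally equi-Lipschitz. After adding constants to the $f_j$, all averaged sequences are therefore locally uniformly bounded in $\operatorname{int}K$.

*Step 2: upper bounds near $I$ and $J$.* Let $I'$ be a nondegenerate compact subinterval of $(1,\frac32)$ or of $(\frac32,2)$. Put $w=e_2+\beta e_1$ in the first case and $w=e_2-\beta e_1$ in the second. The segments $I'e_1+rw$, $0<r\le r_0$, lie in $P$, and the last one lies in $\operatorname{int}K$. Fix $r_1\in(0,r_0)$.

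For $|\tau|\ge\beta r/2$ the convex function $\tau\mapsto\|re_2+\tau e_1\|_j$ has slope at least $1/(2M)$ in absolute value. So for large $j$ and $r\in[r_1/2,r_0]$ there are $\alpha_-<0<\alpha_+$ with
$$|\alpha_\pm|\le2M\gamma_j,\qquad \|rw+\alpha_\pm e_1\|_j\in\gamma_j\mathbb N.$$
Apply (2.4) to $F^1_j$ between $(t-\alpha_\pm)e_1$ and $te_1+rw$. A convex combination of the two inequalities gives
$$\partial_wF_j^1(te_1+rw)\ge-C\sum_\pm\big|(F_j^1)'((t-\alpha_\pm)e_1)\big|.$$
The numbers $\alpha_\pm$ do not depend on $t$. Integrate over $t\in I'$, using (3.2), and then over $r\in[r_1,r_0]$. For large $j$ we obtain
$$\int_{I'}F_j^1(te_1+r_1w)\,dt\le C,$$
with $C$ independent of $r_1$.

The same bound holds uniformly for translates of this segment by vectors of size $O(\gamma_j)$. It therefore holds for $A_{h_j}F_j^1=A_{e_1}F_j$, where $(F_j)$ is any averaged sequence. Thus there are points $y_j$ with
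$$\operatorname{dist}(y_j,I'e_1+r_1w)\to0,\qquad \limsup F_j(y_j)\le C/|I'|.\tag{3.3}$$
The analogous statement holds near $J$. Pass to a subsequence along which these points converge, for all rational $r_1$ and all $I'$ with rational ends. The closure of the set of their limits contains $I\cup J$.

*Step 3: bounds in $P$.* Let $O$ be the open set of points near which the $F_j$ are uniformly bounded. By Lemma 2.1 they are locally equi-Lipschitz in $O$. We claim that
$$x\in O,\quad y_j\to y\ne x,\quad \sup_j F_j(y_j)<\infty\quad\Longrightarrow\quad[x,y)\subset O.\tag{3.4}$$

Fix $\theta\in(0,1)$, and suppose first that $y-x$ is admissible. For $x'$ near $x$ and large $j$, parametrize the segment from $x'$ to $y_j$ by its $\|\cdot\|_j$-length $t\in[0,L]$. Here $L$ is bounded and bounded away from $0$. Let $\psi(t)$ be the corresponding value of $F_j$.

The function $\psi$ is uniformly bounded on $[0,\gamma_j]$. The increments $\psi(t+\gamma_j)-\psi(t)$ are nondecreasing, and they are at least $-C\gamma_j$ because this is so at $t=0$. Their sum along the progression of step $\gamma_j$ that starts in $[0,\gamma_j)$ and ends at $L$ is bounded above. At least $c/\gamma_j$ of its terms have $t\ge\theta L$, where $c>0$ is independent of $j$ and $x'$. Hence the increments are $O(\gamma_j)$ on $[0,\theta L]$, and $\psi(\theta L)$ is uniformly bounded. As $x'$ varies, this gives $z=(1-\theta)x+\theta y\in O$.

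If $y-x$ is not admissible, apply this case to $x\pm\varepsilon e_1$ for small $\varepsilon$. We get $z\pm(1-\theta)\varepsilon e_1\in O$, and applying it again to these two points gives $z\in O$. This proves (3.4).

By (3.4) the set $O$ is convex, and by Step 2 its closure contains $I\cup J$. So $P\subset O$. After passing to a subsequence, $F_j^1$ and $F_j^2$ converge locally uniformly in $P$ to one function $g$. Every further averaged sequence then has a subsequence converging to $g$ in the same sense.

By (2.3), $g$ is midpoint convex in admissible directions. Being continuous, it is convex. Extend $g$ to $\overline P$ by lower semicontinuity. Its boundary values are then limits along segments from $P$ [12, Theorem 7.5]. Letting $r_1\to0$ in (3.3) shows that $g$ is finite on dense subsets of $I$ and $J$, and hence on their relative interiors.

*Step 4: derivatives on $I$ and $J$.* If $g$ is differentiable at $z\in P$ and $z_j\to z$, then $(F_j^1)'(z_j)\to g'(z)$. To see this, apply Lemma 2.1 to $F_j^1-g'(z)$ on a disc of radius $r$, let $j\to\infty$, and then let $r\to0$.

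Let $x_j\to x$ in $I$, and let $y$ be in the relative interior of $J$. We claim that
$$\limsup\,(F_j^1)'(x_j)(y-x_j)\le2\Big[g\Big(\frac{x+y}2\Big)-g(x)\Big].\tag{3.5}$$
For almost all $y'\in J$ the vector $h=y'-x$ is admissible and $g$ is differentiable at $x+\theta h$ for almost all $\theta\in(0,\frac12)$. For such $\theta$ choose $\theta_j\to\theta$ with $\|\theta_jh\|_j\in\gamma_j\mathbb N$. Then (2.4) and the convexity of $g$ give
$$\limsup\,(F_j^1)'(x_j)h\le g'(x+\theta h)h\le\frac{g(x+h/2)-g(x+\theta h)}{1/2-\theta}.$$
Let $\theta\to0$. Now take two such points $y',y''$ on opposite sides of $y$. For large $j$ the vector $y-x_j$ is a positive combination of $y'-x$ and $y''-x$, and the sum of the coefficients tends to $1$. Letting $y',y''\to y$ proves (3.5).

In particular, for fixed $y$, the numbers $(F_j^1)'(x)(y-x)$ are bounded above uniformly in $j$ and $x\in I$. The same statements hold for $F_j^2$, with $I$ and $J$ interchanged.

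*Step 5: the contradiction.* Let $\bar x$ and $\bar y$ be the midpoints of $I$ and $J$. By definition,
$$-\tfrac32d_j=\int_I(F_j^1)'(x)(\bar y-x)\,dx+\int_J(F_j^2)'(y)(\bar x-y)\,dy.\tag{3.6}$$
By (3.2), (3.5), Fatou's lemma and convexity,
$$\begin{aligned}0&\le2\int_I\Big[g\Big(\frac{x+\bar y}2\Big)-g(x)\Big]dx+2\int_J\Big[g\Big(\frac{\bar x+y}2\Big)-g(y)\Big]dy\\&\le g(\bar y)-\int_Ig+g(\bar x)-\int_Jg\le0.\end{aligned}$$
So equality holds throughout. Hence $g$ is affine on the relative interiors of $I$ and $J$, and on almost all segments $[x,\bar y]$ and $[\bar x,y]$.

It follows that $g$ is affine in the interior of each of the triangles $\operatorname{conv}(I\cup\{\bar y\})$ and $\operatorname{conv}(J\cup\{\bar x\})$. These interiors overlap, so the two affine functions coincide. By convexity, $g$ equals this affine function on all of $P$.

Let $\zeta$ be its linear part, and replace $f_j$ by $f_j-\zeta$. Then $g$ is constant and $N_j(f_j)\ge1$. Consider the four functions
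$$(F_j^1)'(x)(ce_2-x)\ \text{ on } I,\qquad (F_j^2)'(y)(ce_1-y)\ \text{ on } J,\qquad c=\tfrac54,\ \tfrac74.$$
By (3.5) their positive parts tend to $0$ uniformly. By (3.6) the sum of their integrals is $-3d_j\ge-3/j$. So all four tend to $0$ in $L^1$. The two directions used at each point are uniformly independent, and therefore the integral part of $N_j(f_j)$ tends to $0$.

Finally, choose $y_j\in K$ and $h_j$ attaining the supremum in $N_j(f_j)$. Along a subsequence, $A_{h_j}f_j$ tends to a constant locally uniformly in $P$. It is convex in the direction $h_j$, so $D_{h_j}f_j(y_j)\to0$. This contradicts $N_j(f_j)\ge1$. □

## 4. Jensen's inequality on spheres

In Proposition 3.1 we now fix
$$M=1000,\qquad K=\{x:\ x_1,x_2\ge0.1,\ 1.1\le x_1+x_2\le1.9\}.$$
We also fix a sufficiently small absolute constant $\gamma_*\le\gamma_0$ with $1/\gamma_*\in\mathbb N$. The letter $C$ denotes absolute constants, which may depend on $\gamma_*$. The substitution $y\mapsto x+(\gamma/\gamma_*)y$ reduces the study of a γ-convex function at $x$ to the case $\gamma=\gamma_*$, $x=0$.

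The definition of $q$ makes sense for every continuous $f$. For a balanced measure $\mu$ put
$$\sigma(\mu)=E_\mu q(u),\qquad G(\mu)=f(0)-E_\mu f(2u).$$
Since $q(u)\le D_uf(2u)$, inequality (2.3) gives, for $\gamma=\gamma_*$ and all integers $k\ge2/\gamma$,
$$E_\mu f(k\gamma u)-f(0)\ge(k\gamma-2)\,\sigma(\mu)-G(\mu).\tag{4.1}$$
So we have to compare $G$ with $\sigma$. Let $\check\mu$ be the image of $\mu$ under $u\mapsto-u$.

**Proposition 4.1.** *Let $f:X\to\mathbb R$ be continuous and $\gamma_*$-convex, let $\mu,\nu$ be balanced measures, and let $0<\varepsilon\le1$. Then $\sigma(\mu)\ge0$, and*
$$G(\mu)\le C(1+H(\mu))\,\sigma(\mu),\tag{4.2}$$
$$G(\mu)\le C\big(\sigma(\mu)+\sigma(\nu)\log(2/\varepsilon)+\varepsilon\,\sigma(\check\mu)\big).\tag{4.3}$$

*Proof.* Restrict $f$ to the span of the two supports and mollify it. Both $G$ and $\sigma$ are continuous under locally uniform convergence, so we may assume $\dim X<\infty$ and $f\in C^1$. Write $\gamma=\gamma_*$, $\sigma=\sigma(\nu)$ and $E=E_\nu$. Adding a linear function to $f$ changes none of the quantities in the statement, so we may assume $E\xi(v)=0$.

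*Step 1: consequences of Proposition 3.1.* For vectors with norms in $[1/M,M]$ put
$$p(a)=E\,d(a,v)=q(a)+\sigma,\qquad\Lambda(a,b)=d(a,b)+p(a)+p(b).$$
These numbers are nonnegative, and
$$E\,p(v)=2\sigma,\qquad E\,\Lambda(a,v)=2p(a)+2\sigma.\tag{4.4}$$
In particular $\sigma\ge0$. This proves the first assertion, since $\nu$ is arbitrary.

By (3.1), $\int_1^2|D_af(ta)-\xi(v)a|\,dt\le C\,d(a,v)$. Averaging over $v$ gives
$$\int_1^2|D_af(ta)|\,dt\le Cp(a),\qquad\text{and hence}\qquad\Lambda(a,a)\le Cp(a).\tag{4.5}$$
Therefore the functional in (3.1) satisfies $|\zeta|\le C\Lambda(a,b)$. It follows that
$$|\xi(a)b|\le C\Lambda(a,b),\qquad|D_{Th}f(Ty)|\le C\Lambda(a,b)|h|\tag{4.6}$$
whenever $y\in K$ and $\|Th\|\ge|h|/M>0$.

Next suppose that $a=\sum c_iu_i$, where $u_i\in S$, $c_i\ge0$, $c=\sum c_i\le\frac14$ and $\|a\|\ge1/M$. We claim that
$$p(a)\le\sigma+C\sum_{i,l}c_ic_l\,\Lambda(u_i,u_l).\tag{4.7}$$
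Indeed, the inequality $\sum c_i\,d(2a,u_i)\ge0$ reads
$$\int_1^2\Big(1-\frac{4ct}3\Big)D_af(2ta)\,dt\le\sum_ic_iq(u_i)-2\sum_{i,l}c_ic_l\,\xi(u_i)u_l.$$
The weight on the left is positive, and $D_af(2ta)\ge q(a)$. So the left side is at least $(1-2c)q(a)$. On the right use $q(u_i)\le\Lambda(u_i,u_l)$, $c\ge1/M$ and (4.6). This proves (4.7).

*Step 2: reduction to an estimate on one ray.* We shall construct a function $W:S\to[0,\infty)$ such that
$$E_{\mu'}W\le C(\sigma(\mu')+\sigma)\quad\text{for all balanced }\mu',\tag{4.8}$$
and such that, for all $u\in S$ and $\varepsilon\in(0,1]$,
$$f(0)-f(2u)\le C\big(\sigma\log(2/\varepsilon)+W(u)+\chi\,\varepsilon\,W(-u)\big).\tag{4.9}$$
Here $\chi=0$ if $\varepsilon\le\nu(\{u\})$, and $\chi=1$ otherwise. Integrating (4.9) against $\mu$ gives (4.3). Taking $\nu=\mu$ and $\varepsilon=\mu(\{u\})$ before integrating gives (4.2).

The quotient in (2.2) is monotone. So it is enough to prove (4.9) with $2u$ replaced by $ru$ for some $r\in\gamma\mathbb N$, $r\le2$. Since $\nu$ is balanced, we also have
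$$\chi=0\quad\Longrightarrow\quad-\varepsilon u=\sum_vc_vv\ \text{ with }\ 0\le c_v\le\nu(\{v\}).\tag{4.10}$$
We distinguish two cases.

*Step 3: the case where $\|E1_Av\|\le\frac1{16}$ for all $A\subset S$.* Take $W=p$, which satisfies (4.8). Call a pair $(v,v')$ of atoms of $\nu$ *good* if
$$\|\alpha v+\beta v'\|\ge(|\alpha|+|\beta|)/7\quad\text{for all }\alpha,\beta\in\mathbb R.$$
Let $\ell$ be a norming functional of $v$. If $|\ell v'|\le\frac12$, the pair is good, because then
$$\|\alpha v+\beta v'\|\ge\max\{|\alpha|-|\beta|/2,\ |\beta|-|\alpha|\}.$$
Our assumption gives $E|\ell v'|\le\frac18$. So for each $v$ the atoms $v'$ for which $(v,v')$ is not good have mass at most $\frac14$.

There is a probability measure $\pi\le2\nu\otimes\nu$, carried by the good pairs, both of whose marginals equal $\nu$. By the max-flow min-cut theorem [3], it suffices to check that
$$2(\nu\otimes\nu)(\text{good pairs in }A\times B)\ge\nu(A)+\nu(B)-1$$
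for all $A$ and $B$. If the right side is positive, we may assume by symmetry that $\nu(B)\ge\frac12$. The left side is then at least $2\nu(A)(\nu(B)-\frac14)\ge\nu(A)\nu(B)$, which is enough.

Fix $u$, $\varepsilon$ and $t\in(0,\gamma]$. Put $\tau=t$ if $t\ge\gamma\varepsilon$, and $\tau=-\gamma\varepsilon$ otherwise. Let $a_v=(v+\tau u)/8$. For a good pair $(v,v')$ choose $R$ with $|R-\frac16|\le12\gamma$ such that the point
$$y=R(v+v'+\tau u)$$
satisfies $\|y-tu\|\in\gamma\mathbb N$. This is possible because $\|v+v'+\tau u\|\ge\frac14$.

The map $T$ of the pair $(a_v,v')$ satisfies $\|Th\|\ge|h|/100$ for all $h$. Moreover $y=T(8R,R)$, and $(\frac43,\frac16)\in\operatorname{int}K$. Since γ is small, (4.6) and Lemma 2.2 apply in the plane $T\mathbb R^2$. They give
$$|f'(y)(v+\tau u)|+|f'(y)v'|\le C\Lambda(a_v,v').$$
Interchanging $v$ and $v'$, with the same point $y$, gives $|f'(y)v|\le C\Lambda(a_{v'},v)$. These two estimates also bound $|\tau f'(y)u|$.

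Now $y-tu=R(v+v'-\kappa u)$, where $\kappa=t/R-\tau\in[|\tau|,8|\tau|]$. By (2.4),
$$f'(tu)(v+v'-\kappa u)\le C\big(\Lambda(a_v,v')+\Lambda(a_{v'},v)\big).$$
Integrate against $\pi$. The vector $v+v'$ has mean zero, so (4.4) yields
$$-f'(tu)u\le C\,\frac{\sigma+E\,p(a_v)}{|\tau|}.$$

We estimate $E\,p(a_v)$ by (4.7), (4.4) and (4.5). If $\tau=t$, we get $E\,p(a_v)\le C(\sigma+tp(u))$. If $\tau=-\gamma\varepsilon$, we get $E\,p(a_v)\le C(\sigma+\chi\varepsilon p(-u))$, where for $\chi=0$ we expand $\tau u$ by (4.10). Integration over $t\in(0,\gamma]$ now gives (4.9) with $\gamma u$ in place of $2u$.

*Step 4: the case where $\|E1_Av\|>\frac1{16}$ for some $A$.* Put $e=\frac1{16}E1_Av$, so that $-e=\frac1{16}E1_{S\setminus A}v$. By (4.7) and (4.4), $p(\pm e)\le C\sigma$. Take
$$W(u)=p(u)+d(e,u)+d(-e,u).$$
Then (4.8) follows from the identity
$$d(e,b)+d(-e,b)=2q(b)+q(e)+q(-e)-(\xi(e)+\xi(-e))b.\tag{4.11}$$

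Fix $u$. Replacing $e$ by $-e$ if necessary, we may assume that a norming functional of $e$ is nonnegative at $u$. For $0\le t\le1$ let
$$w_t=(1-t)e+tu/16.$$
Then $\|w_t\|\ge(1-t)\|e\|$ and $\|w_t\|\ge t/16-(1-t)\|e\|$. Hence $\|w_t\|\ge\|e\|/3\ge1/M$.

By (4.7), $p(w_t)\le C(\sigma+tp(u))$. By (4.5) and (4.6), $|\xi(\pm e)e|\le C\sigma$ and $|\xi(\pm e)u|\le C(\sigma+W(u))$. Insert these bounds in (4.11) with $b=w_t$. Since $d(-e,w_t)\ge0$, we obtain
$$\Lambda(e,w_t)\le C(\sigma+tW(u)).\tag{4.12}$$

Choose a positive multiple $z_t$ of $w_t$ with $\|z_t\|\in2\gamma\mathbb N$ and $\|z_t-\frac54w_t\|\le2\gamma$. For $t\le\frac12$ we go from $z_t$ to $z_{2t}$ by the four steps
$$\tfrac12z_{2t},\quad-\tfrac12z_t,\quad\tfrac12z_{2t},\quad-\tfrac12z_t,$$
whose norms belong to $\gamma\mathbb N$. Let $T$ be the map of the pair $(e,w_{2t})$. Since $w_t=T(\frac12,\frac12)$, the steps start at the images under $T$ of points within $10M\gamma$ of
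$$(\tfrac58,\tfrac58),\quad(\tfrac58,\tfrac54),\quad(\tfrac5{16},\tfrac{15}{16}),\quad(\tfrac5{16},\tfrac{25}{16}).$$
These four points lie in $\operatorname{int}K$. So (2.3), (4.6) and (4.12) give
$$f(z_t)-f(z_{2t})\le C(\sigma+tW(u)).\tag{4.13}$$

Now let $t$ be the power of $\frac12$ in $(\varepsilon/2,\varepsilon]$. By (4.7), together with (4.10) if $\chi=0$, we have $p(-w_t)\le C(\sigma+\chi\varepsilon p(-u))$. By (2.3), the monotonicity of $D_{-w_t}f$ along the ray through $-w_t$, and (4.5),
$$f(0)-f(z_t)\le f(-z_t)-f(0)\le D_{-z_t}f(-z_t)\le Cp(-w_t).$$
Add to this the inequalities (4.13) for $t,2t,\dots,\frac12$. We obtain (4.9) with $z_1$ in place of $2u$. Since $z_1=ru$ with $r\in\gamma\mathbb N$ and $r\le2$, the proof is complete. □

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $f$ be a continuous γ-convex function on a normed space $X$. Let $s_1,\dots,s_m\in S$ and $\lambda_1,\dots,\lambda_m>0$ satisfy $\sum\lambda_i=1$ and $\sum\lambda_is_i=0$. Then*
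$$f(x)\le\sum_i\lambda_if(x+k\gamma s_i)$$
*for every $x\in X$ and every integer $k\ge C_0\big(1+\sum_i\lambda_i\log(1/\lambda_i)\big)$.*

*Proof.* We may assume $\gamma=\gamma_*$ and $x=0$. The measure $\mu=\sum\lambda_i\delta_{s_i}$ is balanced, and $H(\mu)\le\sum\lambda_i\log(1/\lambda_i)$. Combine (4.1), (4.2) and $\sigma(\mu)\ge0$. □

**Remark.** The radius has to be a multiple of γ. The function $f(t)=\cos(2\pi t/\gamma)$ is γ-convex on $\mathbb R$, and $f(0)>\frac12(f(r)+f(-r))$ for each positive $r\notin\gamma\mathbb N$.

## 5. kγ-subdifferentials of continuous γ-convex functions

**Theorem 5.1.** *Let $f:X\to\mathbb R$ be continuous and γ-convex on an arbitrary normed space, and let $x\in X$. Then there is an integer $k_0$, depending on $f$ and $x$, such that $\partial_{k\gamma}f(x)\ne\emptyset$ for all integers $k\ge k_0$.*

*Proof.* Assume $\gamma=\gamma_*$ and $x=0$. By (2.2) and Proposition 2.1, it suffices to find $k$ for which the right side of (4.1) is nonnegative for all balanced $\mu$. Let $\sigma_0\ge0$ be the infimum of $\sigma(\nu)$ over all balanced $\nu$.

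If $\sigma_0>0$, such a $k$ exists because $G$ is bounded above, by Proposition 2.2. If $\sigma_0=0$, let first $\sigma(\nu)\to0$ and then $\varepsilon\to0$ in (4.3). This gives $G(\mu)\le C\sigma(\mu)$ for all $\mu$, and any $k\ge(2+C)/\gamma_*$ will do. □

A weaker kind of subgradient exists at a radius that does not depend on the space, the function or the point.

**Corollary 5.1.** *There is an absolute $N\in\mathbb N$ such that, for every continuous γ-convex $f:X\to\mathbb R$ and every $x\in X$, some $\xi\in X^*$ satisfies*
$$\gamma\,\xi s\le f(x+(N+1)\gamma s)-f(x+N\gamma s)\quad\text{for all }s\in S.$$
*The infimum of $f-\xi$ over $X$ is finite and equals its infimum over the ball $\|y-x\|\le(N+1)\gamma$. In particular, $f$ has a continuous affine minorant.*

*Proof.* Assume $\gamma=\gamma_*$ and $x=0$, and put $N=2/\gamma_*$. For every balanced $\mu$ we have $E_\mu D_uf(2u)\ge\sigma(\mu)\ge0$, so Proposition 2.1 provides $\xi$. By (2.1), $(f-\xi)(ts)\le(f-\xi)((t+\gamma)s)$ for all $t\ge N\gamma$. Hence the two infima agree. They are finite by Proposition 2.2. □

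We now show that the entropy in Theorem 4.1 cannot be dispensed with.

**Proposition 5.1.** *Let $k\in\mathbb N$ and $e^{30k}\le\dim X\le\infty$. Then there is a γ-convex function $f:X\to\mathbb R$, Lipschitz on bounded sets, with $\partial_{k\gamma}f(x_0)=\emptyset$ for some $x_0\in X$.*

*Proof.* We may assume $\gamma=1$. Put
$$m=\lfloor6400k^2e^{20k}\rfloor+1,\qquad\delta=8k/\sqrt m<e^{-10k}/10.$$
Then $2m\le\dim X$. By the Dvoretzky–Rogers lemma [8, Chapter 3], a $2m$-dimensional subspace of $X$ carries a Euclidean norm $|\cdot|\ge\|\cdot\|$ and contains orthonormal vectors $u_1,\dots,u_m$ with $\|u_i\|\ge\frac14$.

Let $Z$ be their span and let $Y$ be a closed complement of $Z$. For $x=z+y$ with $z\in Z$ and $y\in Y$, put $r(x)=(|z|^2+\|y\|^2)^{1/2}$. Thus $\|x\|\le\sqrt2\,r(x)$. Let $z^+$ and $z^-$ be the coordinatewise positive and negative parts of $z$ in the basis $(u_i)$. Define
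$$f(x)=10\max\{\|x\|-\tfrac15,0\}-\log\min\{\max\{r(x),\delta\},\tfrac1{10}\}+\delta^{-2}|z^-|^2+\delta^{-2}\|y\|^2.$$
This function is Lipschitz on bounded sets.

To prove that $f$ is $1$-convex, fix a line with direction $s\in S$. It suffices to show that
$$\partial_sf(x')-\partial_sf(x)\ge0,\qquad x'=x+s=z'+y',\tag{5.1}$$
for almost all $x$ on the line. So we may assume that all the derivatives below exist.

All terms of $f$ except the logarithm are convex, and they contribute nonnegatively to (5.1). Hence we may suppose that the logarithmic term has nonzero derivative at $x$ or at $x'$. Interchanging the points and reversing $s$ if necessary, we may assume $\delta<r(x)<\frac1{10}$.

Then $\|x\|<\frac15$ and $\|x'\|>\frac45$. So the first term contributes at least $6$, and the logarithmic term is constant near $x'$. Put
$$Q=\langle z^+,z'^-\rangle+\langle z^-,z'^+\rangle,\qquad\Delta=\|y'-y\|.$$
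Since $\langle z,z'\rangle\ge-Q$, the logarithmic term contributes at least
$$-\frac{|z|^2+\|y\|\Delta}{r(x)^2}-\delta^{-2}Q.\tag{5.2}$$
The third term contributes $2\delta^{-2}(|z^--z'^-|^2+Q)$, which compensates the last part of (5.2).

If $\Delta\le5\|y\|$, the fraction in (5.2) is at most $5$, and (5.1) follows. If $\Delta>5\|y\|$, the fourth term contributes at least
$$\delta^{-2}\big(\|y'\|^2-\|y\|^2-2\|y\|\Delta\big)\ge\delta^{-2}(\Delta^2-4\|y\|\Delta)\ge\delta^{-2}\|y\|\Delta,$$
and (5.1) follows again. Thus $f$ is $1$-convex.

Let $\bar u=\frac1m\sum u_i$. Since $|\bar u|=m^{-1/2}\le\frac18$, we have $\frac18\le\|u_i-\bar u\|\le1$. The unit vectors $s_i=(u_i-\bar u)/\|u_i-\bar u\|$ contain $0$ in their convex hull. Take $x_0=8k\bar u$. Then $r(x_0)=\delta$ and
$$f(x_0)=\log(1/\delta)>10k+\log10.$$
On the other hand,
$$x_0+ks_i=(8k-t_i)\bar u+t_iu_i,\qquad t_i=k/\|u_i-\bar u\|\in[k,8k].$$
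This point lies in $Z$ and has nonnegative coordinates. Its Euclidean norm is at least $1$, and its norm is at most $k+\frac15$. Hence
$$f(x_0+ks_i)\le10k+\log10<f(x_0)$$
for all $i$. By (2.2), $\partial_kf(x_0)=\emptyset$. □

For $k=1$ this gives an affirmative answer to the first question in [4, Section 4], in every normed space of sufficiently large or infinite dimension.

Recall that $k(X)$ is the least $k\in\mathbb N$ such that $\partial_{k\gamma}f(x)\ne\emptyset$ for all continuous γ-convex $f:X\to\mathbb R$ and all $x\in X$. We put $k(X)=\infty$ if there is no such $k$. By scaling, $k(X)$ does not depend on γ.

**Theorem 5.2.** *There is an absolute constant $C$ such that every normed space $X$ of finite dimension $n\ge1$ satisfies*
$$\tfrac1{30}\log n<k(X)\le C\log(n+1).$$
*If $X$ is infinite dimensional, then $k(X)=\infty$.*

*Proof.* A measure with at most $n+1$ atoms has entropy at most $\log(n+1)$. So the upper bound follows from Theorem 4.1, Proposition 2.1 and (2.2). Proposition 5.1 excludes every $k\le\frac1{30}\log n$, and it excludes every $k$ if $\dim X=\infty$. □

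## 6. Concluding remarks

Continuity cannot simply be omitted from our results. By [4, Proposition 2.6] and its proof, a nonlinear additive function on a pre-Hilbert space of dimension at least two has an empty $k\gamma$-subdifferential for every $k$ and at every point.

The constant in Proposition 3.1 comes from a compactness argument, so we have no numerical value for $C$ in Theorem 5.2. We leave open the exact value of $k(X)$ for the Euclidean plane, and whether $k(X)/\log n$ converges for $n$-dimensional Euclidean spaces. The second question in [4], which asks for a description of the set-valued maps that arise as γ-subdifferentials, is not treated here.
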